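# Nearly Matching Bounds on the Inner-Loop Budget of Bilevel Proximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cunis and Kolmanovsky (2022) showed that a bilevel proximal gradient scheme for control-aware design is stable if its inner loop is long enough. We ask how short this loop can be made by changing the inner solver while keeping the outer loop. We admit all deterministic solvers that evaluate inner gradients at current or past parameters, with unlimited memory, and we require stability uniformly in the dimension. Let the inner Hessian have spectrum in $[m,M]$, let $F$ bound the mixed derivatives of the cost, and let the value function have an $L$-Lipschitz gradient. For an outer step size $\nu<2/L$, put
$$\rho=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m},\qquad b=\frac{2\nu F^2}{m(1+\rho)^2}.$$
No solver with $\kappa$ evaluations per outer step is stabilizing if $\rho^{-\kappa}<\max\{b,1+b/2\}$, even for a scalar parameter. Conversely, suppose that stationary points are global minima and that the inner Hessian is parameter-independent. Then a proximal heavy-ball solver is stabilizing under arbitrary compact convex constraints if $\kappa\ge2$ and $\rho^{-\kappa}>1+2b/(2-\nu L)$. For fixed $m$, $M$ and $\nu L$, the least budget is thus $\log b/\log(1/\rho)+O(1)$ as $b\to\infty$. This asymptotic law also holds for parameter-dependent Hessians and for jointly convex quadratic problems.

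*Keywords:* Bilevel optimization, input-to-state stability, oracle complexity, time-distributed optimization.

## 1. Introduction

In control-aware design, an outer loop adjusts plant parameters to reduce the optimal value of a control problem, and an inner loop solves that problem again after each adjustment. The inner loop dominates the computation and is therefore truncated. Cunis and Kolmanovsky (2022) studied this arrangement for input-constrained linear-quadratic problems, with proximal gradient descent in both loops. Using input-to-state stability (ISS) and a small-gain theorem, they obtained asymptotic stability for a sufficiently large number $\kappa$ of inner iterations. Their inner gain decays like $(1-m/M)^\kappa$ for the step size $1/M$, which leads to budgets proportional to the condition number.

One may hope to need much less. An inner solver could use momentum, extrapolate its warm start, or recycle everything it has learned about earlier inner problems. Analyses of loop lengths and step sizes for particular algorithms (e.g., Ji et al., 2022; Ying et al., 2026) do not limit such gains. The lower bounds of Ji and Liang (2021) and Ji (2025) concern the total cost of reaching a given accuracy, rather than the stability of a given outer loop.

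The closest work concerns time-varying optimization. Madden et al. (2021) bounded the tracking error of first-order methods with one gradient per sample from below, and matched the bound up to a constant factor. Van Scoy and Bianchin (2025) bounded the rates of minimal-order linear tracking algorithms. In both works the drift is exogenous. In a bilevel scheme it is produced by the solver's own errors.

In this paper, we bound the least budget that stabilizes the outer loop from both sides. In analogy with data-rate theorems (Nair and Evans, 2004), the outer loop amplifies errors by a factor of about $b$, and each gradient evaluation can remove only a factor $\rho$. The lower bounds hold for all deterministic solvers using inner gradients, with stability understood uniformly in the dimension. The upper bound is attained by a solver that stores a few vectors. Hence neither long memory nor input constraints affect the leading constant. The quadratic structure of the inner cost matters here: for general smooth costs the best rate is $1-\sqrt{m/M}$ (Drori and Taylor, 2022), which is about half as fast as $\rho$ when $M/m$ is large.

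Several ingredients are borrowed. The hidden rotation in the lower bounds is the standard device of Nemirovsky (1992). One hard instance uses Chebyshev's best approximation of $1/h$ (see Meinardus, 1967), and another moves along a tridiagonal matrix as in Madden et al. (2021). The solver extends the method of Polyak (1964). It was obtained from Peaceman–Rachford splitting, whose rate is $\rho$ (Giselsson and Boyd, 2017), by a lifting in the manner of O'Connor and Vandenberghe (2020). Its analysis below is direct.

*Notation.* The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Matrices carry the spectral norm, and gradients are column vectors.

## 2. Preliminaries

For a proper convex lower semicontinuous function $f$, let $\operatorname{prox}_f(z)$ be the minimizer of $f+\frac12|\cdot-z|^2$.

**Property 1** (Rockafellar, 1976). If $x_i=\operatorname{prox}_f(z_i)$ for $i=1,2$, then $|x_1-x_2|^2\le\langle x_1-x_2,z_1-z_2\rangle$. In particular, $\operatorname{prox}_f$ is nonexpansive.

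### 2.1 Problem Statement

Following Cunis and Kolmanovsky (2022), consider a fixed initial state $x_0$ and
$$x_{k+1}=A(p)x_k+B(p)u_k+e(p),\qquad J=\tfrac12x_N^\top S(p)x_N+\tfrac12\sum_{k<N}\big(x_k^\top Q(p)x_k+u_k^\top R(p)u_k\big),\tag{1}$$
with smooth data, $Q,S\succeq0$ and $R\succ0$. Eliminating the states gives a function $J(u,p)$ that is quadratic in the stacked input $u\in\mathbb R^n$, with Hessian $H(p)$.

Let $U$ and $P$ be proper convex lower semicontinuous penalties with compact domains $\mathcal U$ and $\mathcal P$. Write $\bar J(p)$ and $\bar u(p)$ for the minimum and the minimizer of $J(\cdot,p)+U$. By Danskin's theorem, $\nabla\bar J(p)=\nabla_pJ(\bar u(p),p)$. Let $\mathcal P_\star$ be the set of minimizers of $\bar J+P$, and let $J_\star=\bar J+P-\min(\bar J+P)$. The outer loop is
$$p^{\ell+1}=\operatorname{prox}_{\nu P}\big[p^\ell-\nu\nabla_pJ(u^{\ell+1},p^\ell)\big],\tag{2}$$
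where $u^{\ell+1}$ is supplied by the inner loop.

Fix $0<m<M$ and $F,L,\nu>0$ with $\nu L<2$.

**Assumption 1.** The problem satisfies:

1. $mI\preceq H(p)\preceq MI$ on $\mathcal P$;
2. $\|\nabla^2_{up}J\|\le F$ on $\mathcal U\times\mathcal P$;
3. $\nabla\bar J$ is $L$-Lipschitz on $\mathcal P$;
4. every $p\in\mathcal P$ with $p=\operatorname{prox}_{\nu P}[p-\nu\nabla\bar J(p)]$ lies in $\mathcal P_\star$.

The last item corresponds to the size-function assumption of Cunis and Kolmanovsky (2022). Let $\mathcal C$ be the class of all such problems, in all dimensions. Let $\mathcal C_0\subset\mathcal C$ consist of those for which $H$ does not depend on $p$.

### 2.2 Inner Solvers and Stability

**Definition 1.** An *inner solver with budget $\kappa\ge1$* is a deterministic rule that is given $m,M,F,L,\nu,U,P,u^0$ and observes the parameters as they are generated. In outer step $\ell$, it evaluates $\nabla_uJ(q,p^j)$ for $\kappa$ successively chosen pairs $(q,j)$, with $q\in\mathbb R^n$ and $j\le\ell$. It then returns $u^{\ell+1}\in\mathcal U$. Each choice may depend in any way on everything seen so far.

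Put $\Delta_\ell=p^\ell-p^{\ell-1}$, $\omega_\ell=|u^{\ell+1}-\bar u(p^\ell)|$ and $\omega_{\rm in}=|u^0-\bar u(p^0)|$.

**Definition 2.** A solver *stabilizes* a class if there is a constant $C$ such that, for every problem in the class and every $(u^0,p^0)\in\mathcal U\times\mathcal P$,
$$J_\star(p^\ell)+\omega_\ell^2\le C\big(J_\star(p^0)+\omega_{\rm in}^2\big)\quad\text{for all }\ell,\tag{3}$$
and moreover $\operatorname{dist}(p^\ell,\mathcal P_\star)\to0$ and $\omega_\ell\to0$. The least budget of a stabilizing solver is denoted by $K(\cdot)$.

Uniformity of $C$ is essential. On a single problem in $\mathcal C_0$, a solver with memory could eventually identify $H$ and solve all later inner problems exactly.

With $\rho$ and $b$ as in the abstract, define
$$\alpha=\frac4{(\sqrt M+\sqrt m)^2},\qquad\tau=\frac{\alpha}{1-\rho^2}=\frac1{\sqrt{mM}},\qquad E_\kappa=\frac{2\alpha\rho^\kappa}{(1-\rho^2)^2}.$$
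Then $\alpha m=(1-\rho)^2$, $\alpha M=(1+\rho)^2$ and $\nu F^2E_\kappa=b\rho^\kappa$.

## 3. Stability Analysis

We first construct a solver whose gain from $\Delta$ to $\omega$ is essentially $FE_\kappa$, and we close the loop around it. We then show that the same constant limits every solver.

### 3.1 Parametrized Heavy-Ball Iteration

Let $\kappa\ge2$. In outer step $\ell$, compute for $k=0,\dots,\kappa-1$
$$\begin{aligned}(1-\rho^2)z_{k+1}&=(1+\rho^2)y_k-2\rho^2y_{k-1}-\alpha\nabla_uJ(y_k,p^\ell),\\ y_{k+1}&=(1-\rho^2)\operatorname{prox}_{\tau U}(z_{k+1})+\rho^2y_{k-1},\end{aligned}\tag{4}$$
and return
$$u^{\ell+1}=\operatorname{prox}_{\tau U}\Big[\frac{z_\kappa-\rho^2z_{\kappa-1}}{1-\rho^2}\Big].\tag{5}$$
Write $Y_k=(y_k,y_{k-1})$. Initially $Y_0=(u^0,u^0)$, and $Y_\kappa$ serves as $Y_0$ in the next outer step.

All $y_k$ lie in $\mathcal U$ by convexity. For a fixed parameter $p$, the pair $\bar Y=(\bar u(p),\bar u(p))$ is a fixed point of (4), with $\bar z=\bar u(p)-\tau\nabla_uJ(\bar u(p),p)$.

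The matrix $W=(1+\rho^2)I-\alpha H(p)$ satisfies $\|W\|\le2\rho$. For a pair $D=(d,d')$, define
$$\|D\|_W^2=|d|^2-\langle d,Wd'\rangle+\rho^2|d'|^2,\qquad\mathcal LD=Wd-2\rho^2d'.$$
This quadratic form is at least $(|d|-\rho|d'|)^2$, so $\|\cdot\|_W$ is a seminorm. Expanding $|\mathcal LD|^2$ and using $|Wd|\le2\rho|d|$, we obtain
$$|d|\le\rho|d'|+\|D\|_W,\qquad|\mathcal LD|\le2\rho\|D\|_W.\tag{6}$$

**Lemma 1.** Consider two single steps of (4), possibly at different parameters, starting from pairs with difference $D$. Suppose that their values of $(1-\rho^2)z$ differ by $\mathcal LD+\phi$. Then the difference $D^+$ of the new pairs satisfies
$$\|D^+\|_W\le\rho\|D\|_W+|\phi|.$$
If both steps use the parameter defining $W$, then $\phi=0$.

*Proof.* Let $\xi$ be $1-\rho^2$ times the difference of the two proximal points, so that $D^+=(\xi+\rho^2d',d)$. Property 1 gives $|\xi|^2\le\langle\xi,\mathcal LD+\phi\rangle$. By (6), $|\xi|\le2\rho\|D\|_W+|\phi|$. Expanding the quadratic form,
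$$\|D^+\|_W^2=\rho^2\|D\|_W^2+|\xi|^2-\langle\xi,\mathcal LD\rangle\le\rho^2\|D\|_W^2+|\xi||\phi|\le(\rho\|D\|_W+|\phi|)^2.$$
The last claim holds because $\nabla_uJ(\cdot,p)$ is affine with matrix $H(p)$. ∎

Let $W_\ell$ be the matrix belonging to $p^\ell$, and put $r_\ell=\|Y_1-Y_0\|_{W_\ell}$, evaluated in outer step $\ell$. Within that step, Lemma 1 gives
$$\|Y_{k+1}-Y_k\|_{W_\ell}\le\rho^kr_\ell\qquad(0\le k<\kappa).\tag{7}$$

**Lemma 2.** The output (5) satisfies $\omega_\ell\le E_\kappa r_\ell/\alpha$.

*Proof.* Write $W=W_\ell$, $X=Y_{\kappa-1}-\bar Y$ and $X'=Y_{\kappa-2}-\bar Y$. Lemma 1 gives $\|X\|_W\le\rho\|X'\|_W$. The identity
$$\|X-\rho^2X'\|_W^2=\rho^2\|X-X'\|_W^2+(1-\rho^2)\big(\|X\|_W^2-\rho^2\|X'\|_W^2\big)$$
and (7) therefore yield $\|X-\rho^2X'\|_W\le\rho^{\kappa-1}r_\ell$.

The argument of the proximity operator in (5) differs from $\bar z$ by $\mathcal L(X-\rho^2X')/(1-\rho^2)^2$. By (6) and nonexpansiveness, $\omega_\ell\le2\rho^\kappa r_\ell/(1-\rho^2)^2$. ∎

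Define $\varepsilon_\kappa=0$ for the class $\mathcal C_0$, and $\varepsilon_\kappa=\kappa\rho^{\kappa-1}/(1-\rho^\kappa)$ for the class $\mathcal C$.

**Proposition 3.** Let $\kappa\ge2$ and $\rho^\kappa+\varepsilon_\kappa<1$. For every parameter sequence in $\mathcal P$ and every $T$, the solver (4)–(5) satisfies
$$\|\omega\|\le\frac{E_\kappa}{1-\rho^\kappa-\varepsilon_\kappa}\Big(F\|\Delta\|+\frac4\alpha\omega_{\rm in}\Big).$$
Here $\|\cdot\|$ is either the $\ell^2$ or the $\ell^\infty$ norm of $(\omega_0,\dots,\omega_T)$ and of $(|\Delta_1|,\dots,|\Delta_T|)$.

*Proof.* Let $\ell\ge1$ and $\psi=\nabla_uJ(\cdot,p^\ell)-\nabla_uJ(\cdot,p^{\ell-1})$. Then $|\psi|\le F|\Delta_\ell|$ on $\mathcal U$. Compare the first iteration of outer step $\ell$ with the last iteration of step $\ell-1$. Lemma 1 with $W=W_{\ell-1}$ and $\phi=-\alpha\psi(y_0)$, together with (7), gives
$$\|Y_1-Y_0\|_{W_{\ell-1}}\le\rho^\kappa r_{\ell-1}+\alpha F|\Delta_\ell|.\tag{8}$$
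In the class $\mathcal C_0$, the left-hand side is $r_\ell$.

In the class $\mathcal C$, let $\delta_\ell=|y_\kappa-y_{\kappa-1}|$ in outer step $\ell$, with $\delta_{-1}=0$. Then
$$r_\ell^2-\|Y_1-Y_0\|_{W_{\ell-1}}^2=\alpha\langle\psi(y_1)-\psi(y_0),\,y_0-y_{-1}\rangle\le2\alpha F|\Delta_\ell|\,\delta_{\ell-1}.$$
Combining this with (8),
$$r_\ell\le\rho^\kappa r_{\ell-1}+\alpha F|\Delta_\ell|+\delta_{\ell-1}.$$
By (6) and (7), $|y_{k+1}-y_k|\le\rho|y_k-y_{k-1}|+\rho^kr_\ell$. Hence $\delta_\ell\le\rho^\kappa\delta_{\ell-1}+\kappa\rho^{\kappa-1}r_\ell$, and so $\|\delta\|\le\varepsilon_\kappa\|r\|$.

In both classes we conclude that
$$(1-\rho^\kappa-\varepsilon_\kappa)\|r\|\le r_0+\alpha F\|\Delta\|.$$
Finally, $r_0=(1-\rho^2)\,|\operatorname{prox}_{\tau U}[u^0-\tau\nabla_uJ(u^0,p^0)]-u^0|$. Since $\|I-\tau H\|\le\sqrt{M/m}-1$, we have $r_0\le(1-\rho^2)\sqrt{M/m}\,\omega_{\rm in}\le4\omega_{\rm in}$. Lemma 2 completes the proof. ∎

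### 3.2 Interconnected Iteration

**Theorem 4.** Let $\kappa\ge2$ and
$$b\rho^\kappa<(1-\nu L/2)(1-\rho^\kappa-\varepsilon_\kappa).\tag{9}$$
Then the solver (4)–(5) stabilizes the class, $\mathcal C_0$ or $\mathcal C$, to which $\varepsilon_\kappa$ refers. For $\mathcal C_0$, condition (9) reads $\rho^{-\kappa}>1+2b/(2-\nu L)$.

*Proof.* The optimality condition of (2) gives
$$P(p^{\ell+1})-P(p^\ell)\le-\nu^{-1}|\Delta_{\ell+1}|^2-\langle\nabla_pJ(u^{\ell+1},p^\ell),\Delta_{\ell+1}\rangle.$$
The gradient used here differs from $\nabla\bar J(p^\ell)$ by at most $F\omega_\ell$. Adding the descent inequality for $\bar J$,
$$J_\star(p^{\ell+1})\le J_\star(p^\ell)-(\nu^{-1}-L/2)|\Delta_{\ell+1}|^2+F\omega_\ell|\Delta_{\ell+1}|.$$

Sum over $\ell<T$, and apply the Cauchy–Schwarz inequality and Proposition 3 in $\ell^2$. This yields
$$J_\star(p^T)\le J_\star(p^0)-c\|\Delta\|^2+c'\omega_{\rm in}\|\Delta\|,\qquad c=\frac1\nu-\frac L2-\frac{F^2E_\kappa}{1-\rho^\kappa-\varepsilon_\kappa},$$
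where $c'$ depends only on $m,M,F,\kappa$. Condition (9) says that $c>0$. Therefore
$$J_\star(p^T)+\frac c2\|\Delta\|^2\le J_\star(p^0)+\frac{c'^2}{2c}\omega_{\rm in}^2.$$

Together with Proposition 3, this proves (3) and shows that $\Delta_\ell$ and $\omega_\ell$ are square summable. By continuity, every cluster point of $(p^\ell)$ is a fixed point of the exact outer iteration, so it lies in $\mathcal P_\star$. Since $\mathcal P$ is compact, $\operatorname{dist}(p^\ell,\mathcal P_\star)\to0$. ∎

### 3.3 Arbitrary Inner Solvers

In all of our hard problems, $\mathcal P$ is the unit ball, $\mathcal U=[-2F/m,2F/m]^n$, and $P,U$ are the indicators of these sets. On $\mathcal P$ we will have $J_\star(p)=\sigma|p|^2/2$ and $|\bar u(p)|\le F|p|/m$.

To refute (3), it then suffices to find $s>1$ and $\sigma>0$ with the following *escape property*. For every $T$, there is such a problem on which the run from $u^0=0$ and some $p^0$ with $|p^0|=s^{-T}$ reaches $|p^\ell|=1$ within $T$ outer steps.

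The Hessian is hidden by a rotation. Let $\hat H$ be a symmetric operator, with spectrum in $[m,M]$, on a finite-dimensional Euclidean space $\mathbb V$. Take $n=\dim\mathbb V+(\kappa+1)T$. For a linear isometry $Z:\mathbb V\to\mathbb R^n$, set
$$H=mI+Z(\hat H-mI)Z^\top,\qquad\text{so that}\qquad H^{-1}=m^{-1}I+Z(\hat H^{-1}-m^{-1}I)Z^\top.\tag{10}$$
The spectrum of $H$ lies in $[m,M]$.

We define $Z$ in stages while the solver runs. When $Z$ is extended from a subspace $V$ to a larger one, the new orthonormal images are chosen orthogonal to $ZV$ and to all queries and outputs produced so far. The choice of $n$ leaves room for this. Two facts follow.

- A vector $q$ produced while $Z$ is defined on $V$ satisfies $Z^\top q\in V$, and $Z^\top q$ is already determined.
- The product $Hq$ is determined once $Z$ is defined on $V+\hat HV$. The same holds with $H^{-1}$ and $\hat H^{-1}$.

At the end, $Z$ is extended to all of $\mathbb V$. Since the solver is deterministic, it repeats the same run on the completed problem.

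**Lemma 5.** Let $a_0,\dots,a_{j_0}\ge0$ satisfy $\nu F^2\sum_ia_i>1$, and put $a_i=0$ for $i>j_0$. Suppose that for every $T$ there are an operator $\hat H$ as above, subspaces $V_0\subset\dots\subset V_{\kappa T}$ of $\mathbb V$, and vectors $v_j$ $(-j_0\le j<T)$ and $w_\ell$ $(0\le\ell<T)$ of norm at most one, such that
$$\hat HV_i\subset V_{i+1},\qquad v_j\in V_{\max\{\kappa j+1,0\}},\qquad w_\ell\perp V_{\kappa(\ell+1)},\qquad\langle w_\ell,\hat H^{-1}v_j\rangle\ge a_{\ell-j}\quad(j\le\ell).$$
Then no solver with budget $\kappa$ stabilizes the problems in $\mathcal C_0$ with a scalar parameter.

*Proof.* Choose $F'\in(0,F)$ and $s>1$, and then $\sigma\in(0,L]$, such that
$$\nu F'^2\sum_ia_is^{-i-1}\ge1+\frac{\nu\sigma}{s-1}.\tag{11}$$
These choices do not depend on $T$. Put
$$p_j=s^{j-T},\qquad\Delta_j=p_j-p_{j-1},\qquad\hat g_\ell=F'\sum_{j=-j_0}^\ell\Delta_jv_j,\qquad\eta_\ell=\langle w_\ell,\hat H^{-1}\hat g_\ell\rangle.$$
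For $0\le\ell<T$ we have $\eta_\ell\ge F'\Delta_{\ell+1}\sum_ia_is^{-i-1}$ and $\Delta_{\ell+1}=(s-1)p_\ell$. By (11), there is $c_\ell\in(0,F']$ with
$$\nu c_\ell\eta_\ell=\Delta_{\ell+1}+\nu\sigma p_\ell.\tag{12}$$

*The run.* Define $Z$ on $V_0$, and announce the parameter $p_\ell$ in outer step $\ell$. Counting queries from the start of the run, extend $Z$ to $V_i$ after receiving the $i$-th query $(q,j)$, and answer $Hq-Z\hat g_j$. The answer is determined because $Z^\top q\in V_{i-1}$ and $\hat g_j\in V_i$. The output of step $\ell$ satisfies $Z^\top u^{\ell+1}\in V_{\kappa(\ell+1)}$. Hence
$$\langle Zw_\ell,\;u^{\ell+1}-H^{-1}Z\hat g_\ell\rangle=-\eta_\ell.\tag{13}$$

*The problem.* There is a smooth bounded curve $g:\mathbb R\to\mathbb R^n$ with $g(0)=0$, $|g'|\le F$, and
$$g(p_\ell)=Z\hat g_\ell,\qquad g'(p_\ell)=-c_\ell Zw_\ell\qquad(0\le\ell<T).$$
To construct it, let $g=0$ up to $p_{-j_0-1}$, and let $g'$ be a sum of smooth $[0,1]$-valued bumps with disjoint supports, multiplied by vectors. A narrow bump at each $p_\ell$ produces the prescribed derivative. A bump filling most of $(p_{j-1},p_j)$ produces the increment $F'\Delta_jZv_j$. As the narrow bumps shrink and the wide ones fill their intervals, the vectors multiplying the latter tend to $F'Zv_j$. Since $F'<F$, the bound $|g'|\le F$ can be met.

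Define
$$J(u,p)=\tfrac12\big\langle u-H^{-1}g(p),\,H(u-H^{-1}g(p))\big\rangle+\tfrac\sigma2p^2.$$
On $\mathcal P=[-1,1]$, the minimizer $\bar u(p)=H^{-1}g(p)$ is interior to $\mathcal U$, and $\bar J(p)=\sigma p^2/2$. Also $\nabla^2_{up}J=-g'$. Thus Assumption 1 holds.

Up to an additive constant, $J$ has the form (1). Take $N=1$, $A=0$, $B=I$, $R=\frac m2I$, $S=H-R$, $e=-S^{-1}g$ and $|x_0|=1$, with
$$Q(p)=\big(\sigma p^2+\langle g(p),(H^{-1}-S^{-1})g(p)\rangle+\text{const}\big)I.$$
The matrix $Q(p)$ is positive semidefinite for a large constant, because $g$ is bounded.

*Consistency.* The answers given during the run equal $\nabla_uJ(q,p_j)$. By (13),
$$\nabla_pJ(u^{\ell+1},p_\ell)=\sigma p_\ell-\langle g'(p_\ell),u^{\ell+1}-\bar u(p_\ell)\rangle=\sigma p_\ell-c_\ell\eta_\ell.$$
By (12), the update (2) maps $p_\ell$ to $p_{\ell+1}$. The announced parameters are therefore the true ones. Since $p_T=1$, the escape property holds. ∎

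**Theorem 6.** If $\rho^{-\kappa}<\max\{b,1+b/2\}$, then no inner solver with budget $\kappa$ stabilizes $\mathcal C_0$. This remains true if the parameter is required to be scalar.

*Proof.* We verify the hypotheses of Lemma 5 in each of the two cases.

*Case $\rho^{-\kappa}<b$.* Take $H_0,v,w$ from Lemma A.1. Let $\hat H$ be the direct sum of copies of $H_0$, numbered $0,\dots,T-1$, and let $v_\ell,w_\ell$ be the vectors $v,w$ in copy $\ell$.

Put $V_0=\{0\}$. For $1\le i\le\kappa$, let $V_{\kappa\ell+i}$ be spanned by all copies preceding copy $\ell$ and by $v_\ell,\hat Hv_\ell,\dots,\hat H^{i-1}v_\ell$. The hypotheses hold with $j_0=0$ and $a_0=E_\kappa$, because $\nu F^2E_\kappa=b\rho^\kappa>1$.

*Case $\rho^{-\kappa}<1+b/2$.* On $\ell^2(\mathbb Z)$ with basis $(\mathbf e_k)$, consider the tridiagonal operator with diagonal entries $(1+\rho^2)/\alpha$ and off-diagonal entries $-\rho/\alpha$. Its spectrum is $[m,M]$, and its inverse has entries $\alpha\rho^{|k-k'|}/(1-\rho^2)$. Let $V_i$ be the closed span of $\{\mathbf e_k:k\le i\}$, and set
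$$v_j=\sqrt{1-\rho^2}\sum_{i\ge0}\rho^i\mathbf e_{\kappa j+1-i},\qquad w_\ell=\sqrt{1-\rho^2}\sum_{i\ge0}\rho^i\mathbf e_{\kappa(\ell+1)+1+i}.$$
These are unit vectors satisfying the required inclusions and orthogonality relations. Summing two geometric series gives
$$\langle w_\ell,\hat H^{-1}v_j\rangle=\tfrac12E_\kappa\rho^{\kappa(\ell-j)}\qquad(j\le\ell).$$
In this case,
$$\nu F^2\sum_{i\ge0}\tfrac12E_\kappa\rho^{\kappa i}=\frac{b}{2(\rho^{-\kappa}-1)}>1.$$
We can therefore choose $j_0$ and $0\le a_i<\frac12E_\kappa\rho^{\kappa i}$, for $i\le j_0$, with $\nu F^2\sum_ia_i>1$.

Now restrict the operator, the subspaces and the vectors to the coordinates $|k|\le k_0$. This preserves the spectral bounds, the inclusions and the orthogonality. The inverses of the restrictions converge strongly to the inverse as $k_0\to\infty$, by the Neumann series in $I-\hat H/M$. For each $T$, the finitely many required inequalities thus hold for large $k_0$. ∎

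Combining Theorems 4 and 6 gives the main result.

**Corollary 7.** For $\nu L<2$,
$$\frac{\log\max\{b,\,1+b/2\}}{\log(1/\rho)}\;\le\;K(\mathcal C_0)\;\le\;\max\left\{2,\;1+\frac{\log\big(1+\frac{2b}{2-\nu L}\big)}{\log(1/\rho)}\right\}.$$
For fixed $m$, $M$ and $\nu L$, both $K(\mathcal C_0)$ and $K(\mathcal C)$ equal $\log b/\log(1/\rho)+O(1)$ as $b\to\infty$.

*Proof.* The inequalities restate the two theorems. For $\mathcal C$, use $K(\mathcal C)\ge K(\mathcal C_0)$ and the fact that $\varepsilon_\kappa\to0$ in (9) as $\kappa\to\infty$. ∎

**Remark 1.** Suppose $\nu L\le1$, the range considered by Cunis and Kolmanovsky (2022). Then the two logarithms in the numerators are within a factor of four of each other for every $b$. For $b\ge1$ they differ by at most $\log3$, and their difference tends to zero as $b\to\infty$ and $\nu L\to0$.

For example, let $M/m=10^4$ and $b=100$. Then $231\le K(\mathcal C_0)\le266$ if $\nu L=1$, and $231\le K(\mathcal C_0)\le234$ if $\nu L=0.1$. For comparison, proximal gradient descent has the gain bound $\eta^\kappa F/(m(1-\eta^\kappa))$, with $\eta=1-m/M$. With that gain and $\nu L=1$, the argument of Theorem 4 asks for about $6\cdot10^4$ iterations.

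## 4. Special Case

The curve $g$ in Lemma 5 may bend sharply, so one may suspect that the lower bound comes from nonlinearity. Cunis and Kolmanovsky (2022) single out the case of constant weights and dynamics
$$x_{k+1}=Ax_k+Bu_k+B_pp,\tag{14}$$
in which $J$ is a jointly convex quadratic. We show that the obstruction persists there, at the price of one iteration and a factor of two in $b$.

**Theorem 8.** If $s:=b\rho^{\kappa+1}/2>1$, then no inner solver with budget $\kappa$ stabilizes the problems in $\mathcal C_0$ of the form (14). The counterexamples are jointly strongly convex and satisfy $\bar J(p)=L|p|^2/2$ on $\mathcal P$.

*Proof.* Fix $T$, and let $\mu$ be the measure of Lemma A.2. By Carathéodory's theorem, some finitely supported probability measure $\mu_T$ on $[m,M]$ has the same moments $\int h^k\,d\mu$ for $-2T\le k\le2\kappa T$. Let $\mathbb V=L^2(\mu_T)$, let $\hat H$ be multiplication by $h$, and put
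$$V_{i,j}=\operatorname{span}\{h^k:-i\le k\le j\}.$$

With $H$ as in (10) and $p\in\mathbb R^n$, define
$$J(u,p)=\tfrac12\big\langle u-FH^{-1}p,\,H(u-FH^{-1}p)\big\rangle+\tfrac L2|p|^2.$$
Take $\mathcal U$ and $\mathcal P$ as in Section 3.3. Then $\bar u(p)=FH^{-1}p$ on $\mathcal P$, and Assumption 1 holds. Since $J$ is a positive definite form, it equals $\frac12|Bu+B_pp|^2+\frac\epsilon2|u|^2$ for suitable $B,B_p$ and $\epsilon>0$. It therefore arises from (14) with $N=1$.

If the projection in (2) is ever active, then $|p^\ell|=1$ and we are done. Otherwise,
$$p^{\ell+1}=(1-\nu L)p^\ell-\nu F^2H^{-1}p^\ell+\nu Fu^{\ell+1}.\tag{15}$$

Start from $u^0=0$ and $p^0=s^{-T}Z1$, where $1$ is the constant function. At the beginning of outer step $\ell$, let $Z$ be defined on $V_{\ell,\kappa\ell}$. The answer to a query is $Hq-Fp^j$, so each query requires raising the second index by one. Consequently $Z^\top u^{\ell+1}\in V_{\ell,\kappa(\ell+1)}$.

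Next, extend $Z$ to $V_{\ell+1,\kappa(\ell+1)}$. This determines (15), because by (10) each $p^\ell$ is a combination of earlier outputs and of vectors in the already defined range of $Z$.

Only the middle term of (15) can create the power $h^{-\ell-1}$. By induction,
$$Z^\top p^\ell=s^{-T}(-\nu F^2)^\ell\,h^{-\ell}\,\Pi_\ell(h),\qquad\Pi_\ell(0)=1,\qquad\deg\Pi_\ell\le(\kappa+1)\ell,\tag{16}$$
for some real polynomial $\Pi_\ell$. This function has the same norm in $L^2(\mu_T)$ as in $L^2(\mu)$. Lemma A.2 gives
$$|p^\ell|\ge|Z^\top p^\ell|\ge s^{-T}\Big(\frac{\nu F^2\rho^{\kappa+1}}{m(1+\rho)^2}\Big)^\ell=s^{\ell-T}.$$
Hence $|p^T|=1$, and the escape property holds with $\sigma=L$. ∎

Together with Theorem 4, this shows that the asymptotic law of Corollary 7 also holds for (14). For $\nu=1/L$, an exact inner solver would finish the problems just constructed in a single outer step.

**Remark 2.** For linear time-invariant solvers, no large dimension is needed. Suppose that, while the constraints are inactive, a solver forms its queries, outputs and finitely many stored vectors as fixed scalar combinations of its stored vectors, gradients and parameters.

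Apply it to the problem above with $n=1$ and $H=h$, starting from zero memory. The induction behind (16) and Lemma A.2 give $\max_{h\in[m,M]}|p^\ell(h)|\ge s^\ell|p^0|$ for the linear closed loop. Its matrix depends continuously on $h$. If all spectral radii were below $s$, compactness would give a uniform bound $C\tilde s^\ell$ on its powers, with $\tilde s<s$. Thus, if $s>1$, some one-dimensional problem is exponentially unstable.

## 5. Conclusion

With the outer loop fixed and stability required uniformly in the dimension, the least budget of a deterministic gradient-based inner solver grows like $\log b/\log(1/\rho)$. A proximal heavy-ball iteration attains this law under arbitrary compact convex input constraints.

The bounds do not coincide. For large $b$, the necessary and sufficient values of $\rho^{-\kappa}$ differ by the factor $2/(2-\nu L)$, and we have not determined the exact constant. The lower bounds also do not cover randomized solvers, or solvers that can query $\nabla_pJ$ or read the plant matrices.

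## Appendix

Let $h(t)=|1-\rho e^{\mathrm it}|^2/\alpha$. This function is affine in $\cos t$ and increases from $m$ to $M$ on $[0,\pi]$. The first lemma is the dual form of Chebyshev's approximation of $1/h$. The second is a weighted Bernstein–Walsh estimate.

**Lemma A.1.** For every $\kappa\ge1$, there are a diagonal matrix $H_0$ of order $\kappa+1$, with spectrum in $[m,M]$, and unit vectors $v,w$ such that
$$\langle w,H_0^kv\rangle=0\quad(0\le k<\kappa),\qquad\langle w,H_0^{-1}v\rangle=E_\kappa.$$

*Proof.* For $h=h(t)$, define
$$\chi(h)=\operatorname{Re}\Big[e^{\mathrm i\kappa t}\,\frac{1-\rho e^{-\mathrm it}}{1-\rho e^{\mathrm it}}\Big].$$
Then
$$\alpha h\chi(h)=\cos\kappa t-2\rho\cos(\kappa-1)t+\rho^2\cos(\kappa-2)t$$
is a polynomial in $h$ of degree at most $\kappa$. Its value at $h=0$ is obtained by replacing $\cos kt$ with $(\rho^k+\rho^{-k})/2$, and equals $\rho^{-\kappa}(1-\rho^2)^2/2=\alpha/E_\kappa$. Therefore $1/h-E_\kappa\chi(h)$ is a polynomial of degree less than $\kappa$.

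The expression in brackets has modulus one, and its argument runs continuously from $0$ to $\kappa\pi$ on $[0,\pi]$. Hence there are points $h_0<\dots<h_\kappa$ in $[m,M]$ with $\chi(h_i)=(-1)^i$.

Choose weights $\lambda_i$ proportional to $1/\prod_{j\ne i}|h_i-h_j|$ and summing to one. The functional $f\mapsto\sum_i(-1)^i\lambda_if(h_i)$ is a multiple of the $\kappa$-th divided difference. It annihilates polynomials of degree less than $\kappa$, and so it takes the value $E_\kappa$ at $1/h$. Set $H_0=\operatorname{diag}(h_i)$, $v=(\sqrt{\lambda_i})_i$ and $w=((-1)^i\sqrt{\lambda_i})_i$. ∎

**Lemma A.2.** Let $\mu$ be the image under $h(\cdot)$ of the Poisson probability measure
$$\frac{(1-\rho^2)\,dt}{2\pi|1-\rho e^{\mathrm it}|^2}\quad\text{on }[-\pi,\pi].$$
If $\Pi$ is a real polynomial of degree at most $d$ with $\Pi(0)=1$, then for every $\ell\ge0$,
$$\|h^{-\ell}\Pi\|_{L^2(\mu)}\ge\frac{\rho^d}{\big(m(1+\rho)^2\big)^\ell}.$$

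*Proof.* For a nonzero polynomial $f$, subharmonicity shows that the Poisson average of $\log|f|$ over the unit circle is at least $\log|f(\rho)|$. Equality holds if $f$ has no zeros in the closed unit disc.

Taking $f(\zeta)=\zeta^d\,\Pi\big((1-\rho\zeta)(1-\rho/\zeta)/\alpha\big)$ gives $\int\log|\Pi|\,d\mu\ge d\log\rho$. Taking $f(\zeta)=(1-\rho\zeta)^2/\alpha$ gives
$$\int\log h\,d\mu=\log\frac{(1-\rho^2)^2}{\alpha}=\log\big(m(1+\rho)^2\big).$$
By Jensen's inequality, $\|h^{-\ell}\Pi\|_{L^2(\mu)}\ge\exp\int\log|h^{-\ell}\Pi|\,d\mu$, which proves the claim. ∎
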